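# LOWER BOUNDS ON THE NUMBER OF MATRIX SWEEPS FOR TRUST REGION SUBPROBLEMS AND KKT SYSTEMS UNDER LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods for Karush–Kuhn–Tucker (KKT) systems often solve their subproblems by the preconditioned conjugate gradient (CG) method. Lower bounds that count matrix-vector products do not apply to preconditioners such as SSOR or incomplete factorizations, which read the entries of the matrix. We prove lower bounds for every method that precomputes $S$ bits from the $N\times N$ working matrix and then sweeps over its columns or rows in a fixed order, with $W\ge N\log N$ bits of working storage. The sweeps may be randomized, and computation is unrestricted. Let $\chi=(N^3/((S+N)W\log N))^{1/6}$. For a normalized Gaussian matrix and regularization $\kappa^{-2}$, $1\le\kappa\le\chi$, with overwhelming probability there is a gradient for which $P$ sweeps give, in expectation, only a fraction $O((P+1)/\kappa)$ of the optimal decrease. This holds even if the order is chosen from the matrix. In this range, half of the optimal decrease thus costs order $\kappa$ sweeps, as it does without preconditioning. For a prescribed order and $P+\kappa$ at most a small multiple of $\chi$, we show that no convergence factor better than $((\kappa-1)/(\kappa+1))^2$ per sweep can be guaranteed on strongly monotone problems with condition number at most $\kappa$.

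**Key words.** trust region method, conjugate gradient method, preconditioning, KKT system, lower bound, communication complexity

**AMS subject classifications.** 65F08, 65F10, 68Q17, 90C33

## 1. Introduction.

Given smooth functions $F$ and $q$, consider the KKT system

$$F(x)-\nabla q(x)\lambda=0,\qquad q(x)\ge0,\quad\lambda\ge0,\quad\lambda^Tq(x)=0. \tag{1}$$

Qi, Qi, and Sun [16] write such a system as a semismooth equation $\Phi=0$ and minimize $\Psi=\frac12\|\Phi\|^2$ by a trust region method. Apart from simple bounds, their subproblem has the form

$$\min\ m(d):=g^Td+\tfrac12d^T(H^TH+\rho I)d\qquad\text{s.t. }\|d\|\le\Delta, \tag{2}$$

where $H$ consists of columns of a generalized Jacobian of $\Phi$. They solve it by the truncated CG method of Steihaug [19] and Toint [21]. By a theorem of Yuan [24], this method gives at least half of the optimal decrease.

Yuan's theorem does not bound the work. The classical estimate is $O(\kappa)$ iterations, where $\kappa^2$ bounds the condition number of $H^TH+\rho I$. The authors of [16] therefore regard preconditioning as decisive. They use symmetric successive overrelaxation (SSOR), applied by sweeping over the columns of $H$ as in Björck and Elfving [3]. For the test problems on which it fails, they suggest looking for a better preconditioner. We ask whether any preconditioner of comparable cost can improve the order $\kappa$ in general.

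The optimality theory of the CG method does not answer this question. The bounds of Nemirovsky and Yudin [12] concern methods that see the matrix only through products with vectors. So do their extensions to randomized methods by Braverman et al. [4], Dereziński, Epperly, and Meyer [8], and Shamir [17]. Reading entries can be much more powerful. For example, the standard hard quadratic [13] has a bidiagonal $H$, and two substitution sweeps minimize it exactly. A separation between the two kinds of access is also noted in [8].

Results that do allow access to the entries are of a different kind. Quadratic bounds on space or total communication are known for streaming and distributed linear algebra; see Sun and Wang [20], Dagan, Kur, and Shamir [6], and Vempala, Wang, and Woodruff [22]. Total communication, however, cannot force $\kappa$ sweeps once the storage greatly exceeds $N\kappa$ numbers, since the CG method passes on only $O(N\kappa)$ numbers in all. Sharan, Sidford, and Valiant [18] treat limited memory with a stream of fresh equations.

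The closest work is that of Arjevani and Shamir [2]. They prove that order $\kappa\log(1/\varepsilon)$ rounds are needed to reach accuracy $\varepsilon$ when a quadratic is divided between machines. Their proof assumes that the iterates lie in prescribed linear spans, and their bound without this assumption concerns a single round.

In this paper we make no assumption on the form of the iterates. Let $H$ be $N\times N$. A method may compute any $S$ bits from $H$ free of charge. It then receives $g$ and makes $P$ sweeps in a fixed order, with $W\ge N\log N$ bits of working storage. Put

$$\chi:=\left(\frac{N^3}{(S+N)\,W\log N}\right)^{1/6}. \tag{3}$$

We prove two results.

* Let $H$ have independent $\mathcal N(0,1/N)$ entries, and let $\rho=\kappa^{-2}$ with $1\le\kappa\le\chi$. Except with exponentially small probability, there is a gradient for which the expected decrease is at most a fraction $O((P+1)/\kappa)$ of the optimal one. The order of the sweeps may depend on $H$ (Theorem 6.2).
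* Let the order be prescribed, and let $P+\kappa$ be at most a small multiple of $\chi$. On some strongly monotone problem with condition number at most $\kappa$, the root mean square relative error is at least $((\kappa-1)/(\kappa+1))^{2P}$, up to a factor independent of $P$. This holds both for (2) and for the residual of (1) (Theorem 7.1).

For $0<\delta<1/2$, the number $\chi$ grows like a positive power of $N$ in each of the following cases:

* $S=N^{2-\delta}$ and $W=O(N\log N)$;
* $S=O(N\log N)$ and $W=N^{2-\delta}$;
* $S=W=N^{3/2-\delta}$.

To our knowledge, these are the first bounds of the optimal order in $\kappa$ for unrestricted methods with this much storage.

The proof follows the pattern of the pointer chasing argument of Nisan and Wigderson [14], with vectors as pointers. To handle the precomputed bits we repeat the experiment, a known device in lower bounds with preprocessing (see Chung et al. [5]). We also use the fact that public discussion cannot increase mutual information (Ahlswede and Csiszár [1]). Entropy bounds for chains of matrix-vector products over a finite field appear in Langberg et al. [10]. The main new ingredient is Lemma 4.1, an entropy inequality for real reflections whose leading coefficient is exactly one. Any larger constant would limit the argument to $O(\log N)$ sweeps.

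Section 2 collects background, and section 3 defines the methods considered. The entropy inequality is proved in section 4 and iterated in section 5. The two lower bounds follow in sections 6 and 7, and section 8 concludes the paper.

## 2. Mathematical background.

**2.1. Notation.** Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. We put $[t]=1$ for odd $t$ and $[t]=2$ for even $t$. The *direction* of a vector $v$ is $v/\|v\|$, or $0$ if $v=0$. All functions are measurable.

The standard Gaussian law on $\mathbb R^n$ is denoted by $\gamma$. For even $n$, a *reflection* is a matrix $R=I-2\Pi$, where $\Pi$ is an orthogonal projector of rank $n/2$. We write $\mu$ for its law when the range of $\Pi$ is uniformly distributed.

**2.2. Properties of entropy.** We write $h$ for differential entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. The expected relative entropy of the law of $V$ given $Z$, with respect to a probability measure $\pi$, is denoted by $D(V\mid Z\,\|\,\pi)$. Besides the chain rules and the data processing inequality, we use the following standard facts [15]:

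$$D(V\mid Z,Z'\,\|\,\pi)=D(V\mid Z\,\|\,\pi)+I(V;Z'\mid Z), \tag{4}$$

$$I(V_1;V_2\mid Z)\le D((V_1,V_2)\mid Z\,\|\,\pi_1\otimes\pi_2), \tag{5}$$

$$\mathbb E f(V,Z)\le D(V\mid Z\,\|\,\pi)+\sup_z\log\int e^{f(v,z)}\,\pi(dv). \tag{6}$$

The last one is the Donsker–Varadhan inequality. If $x$ has law $\gamma$, then $D(x\mid Z\,\|\,\gamma)=h(\gamma)-h(x\mid Z)$.

**2.3. Properties of random reflections.** Let $n\ge8$ be even and let $1\le k\le n/4$ be an integer. With $\Gamma_k(a):=\pi^{k(k-1)/4}\prod_{j=0}^{k-1}\Gamma(a-j/2)$, set

$$\ell:=n-2k-1,\qquad p:=\frac{n-2k-2}4,\qquad v_k:=\pi^{k\ell/2}\,\frac{\Gamma_k((k+1)/2)}{\Gamma_k((n-k)/2)}.$$

PROPOSITION 2.1. *Let $(Q_\perp,Q)$ be a fixed orthogonal matrix, where $Q$ has $k$ columns, and let $R$ have law $\mu$. Put $\Sigma=Q^TRQ$, and let $V$ consist of the first $\ell$ rows of $Q_\perp^TRQ$. Then the following hold:*

(i) $\mathbb E\det(I-\Sigma^2)^{-p}\le2n^{k(k+1)/2}$.

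(ii) *Given $\Sigma$, the matrix $V$ is uniformly distributed on a subset of $\mathbb R^{\ell\times k}$ of volume $v_k\det(I-\Sigma^2)^{\ell/2}$.*

(iii) $A_k:=\int_{\mathbb R^{n\times k}}\det(X^TX)^{-\ell/2}e^{-\|X\|_F^2/(2n)}\,dX\le v_ke^{Ck^2\log n}$.

*Proof.* (i) The matrix $Q^T\Pi Q=(I-\Sigma)/2$ has the matrix beta distribution with parameters $n/4,n/4$ [11, section 3.3]. Thus $\Sigma$ has density proportional to $\det(I-\Sigma^2)^p$ on the set $\mathcal B$ of symmetric matrices of norm less than one. The expectation in (i) equals $\operatorname{vol}\mathcal B/\int_{\mathcal B}\det(I-\Sigma^2)^p\,d\Sigma$. On $\mathcal B/n$ the integrand is at least $(1-n^{-2})^{kp}\ge1/2$, which gives (i).

(ii) The Gram matrix of $Q_\perp^TRQ$ is $I-\Sigma^2$, and $\mu$ is invariant under conjugation by orthogonal matrices fixing $Q$. Hence $Q_\perp^TRQ=O(I-\Sigma^2)^{1/2}$, where $O$ is a uniform $(n-k)\times k$ matrix with orthonormal columns, independent of $\Sigma$. By [9, Chap. 7], the matrix $O'$ of its first $\ell$ rows has density

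$$\pi^{-k\ell/2}\,\frac{\Gamma_k((n-k)/2)}{\Gamma_k((n-k-\ell)/2)}\,\det(I-O'^TO')^{(n-2k-\ell-1)/2},\qquad\|O'\|<1.$$

For our $\ell$ the exponent vanishes, and the density is $1/v_k$. This proves (ii).

(iii) The Wishart integral [11, Chap. 2] gives

$$A_k=\pi^{nk/2}(2n)^{k(2k+1)/2}\,\Gamma_k(k+\tfrac12)/\Gamma_k(n/2).$$

Therefore

$$\frac{A_k}{v_k}=(2\pi n)^{k(2k+1)/2}\cdot\frac{\Gamma_k(k+\frac12)}{\Gamma_k((k+1)/2)}\cdot\frac{\Gamma_k((n-k)/2)}{\Gamma_k(n/2)}.$$

The middle factor is at most $(Ck)^{k^2}$, and the last is at most one. ∎

## 3. Sweep methods.

Let $N\ge4$ be even and $W\ge N\log N$. Since we seek lower bounds, we may take $\Delta$ so large that the constraint in (2) is inactive. We write $d^*$ for the unconstrained minimizer of $m$.

ALGORITHM 3.1 (sweep method with parameters $S,W,P$).

(S.0) *Compute from $H$ a string $\sigma$ of $S$ bits. Divide the columns of $H$, in a way determined by $\sigma$, into two $N\times N/2$ matrices $H_1$ and $H_2$.*

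(S.1) *Receive the vector $g$ and an independent random seed $\zeta$.*

(S.2) *For $j=1,\dots,2P$, compute a string $M_j$ of $W$ bits from $H_{[j]},\sigma,g,\zeta,M_1,\dots,M_{j-1}$.*

(S.3) *Output a vector $d$ computed from $\sigma,g,\zeta,M_1,\dots,M_{2P}$.*

The functions in these steps are arbitrary and may depend on $N$, $\rho$, and $\kappa$. A method *by rows* divides the columns of $H^T$ instead. A method has *prescribed order* if $H_1$ always consists of the first $N/2$ columns.

*Remarks.* First, consider a program with $W$ bits of working storage and read-only data $\sigma$. Suppose it runs through the columns $P$ times, forward or backward, in an order determined by $\sigma$. Let $M_j$ be the content of its storage when it leaves one half of the columns or stops. The program is then a sweep method with parameters $S,W,P+1$.

Second, a product with $H$ or $H^T$ and an SSOR step for $H^TH+\rho I$ each take $O(1)$ sweeps. Thus [16, Algorithm 4.1] in finite precision is a sweep method, for every relaxation parameter and every ordering recorded in $\sigma$. The same is true with a stored incomplete factor, approximate inverse, or deflation space, however expensive it was to find.

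Third, the scheme also describes two machines that hold $H_1$ and $H_2$, have unlimited memory, and exchange messages of $W$ bits.

## 4. Entropy inequality.

Put $\tau=1/n$ and $\beta=\sqrt{1-\tau^2}$. Suppose an observer knows little about a reflection $R$ and cannot predict a vector $x$. The next lemma says that, after being shown $x$, the observer is almost as uncertain about $Rx$ as they previously were about $x$.

LEMMA 4.1. *Let $n,k$ be as in section 2.3. Let a reflection $R$, a vector $x$ with law $\gamma$, and a random variable $Z$ be jointly distributed, with $D(R\mid Z\,\|\,\mu)\le K<\infty$ and $h(x\mid R,Z)>-\infty$. Put $y=\beta Rx+\tau\xi$, where $\xi$ has law $\gamma$ and is independent of $(R,x,Z)$. Then*

$$h(y\mid x,Z)\ge h(x\mid Z)-5I(x;R\mid Z)-\frac{4K}k-Ck\log n. \tag{7}$$

*Proof.* Write $\iota=I(x;R\mid Z)$. Let the columns of $X\in\mathbb R^{n\times k}$ be copies of $x$ that are conditionally independent given $(R,Z)$. Put $Y=\beta RX+\tau\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Then

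$$k\,h(y\mid x,Z)\ge h(Y\mid X,Z),\qquad h(X)\ge h(X\mid R,Z)=k\,h(x\mid Z)-k\iota. \tag{8}$$

Since $h(X\mid Z)\le k\,h(x\mid Z)$, we have $I(R;X\mid Z)\le k\iota$. By (4),

$$K':=D(R\mid X,Z\,\|\,\mu)\le K+k\iota. \tag{9}$$

The matrix $X$ has a density, so it has rank $k$ almost surely. Let $X=QT$ be its QR factorization, and complete $Q$ to an orthogonal matrix $(Q_\perp,Q)$ depending only on $X$. Define $\Sigma$ and $V$ as in Proposition 2.1.

In this basis the first $\ell$ rows of $Y$ form the matrix $Y'=\beta VT+\tau\Xi'$. Call the other $2k+1$ rows $Y''$. The rotated noise is still standard Gaussian and independent of $(R,X,Z)$. Since conditioning reduces entropy,

$$\begin{aligned}
h(Y\mid X,Z)&\ge h(Y'\mid X,Z,\Sigma,\Xi')+h(Y''\mid Y',X,Z,R)\\
&=h(V\mid X,Z,\Sigma)+\frac\ell2\,\mathbb E\log\det X^TX+k\ell\log\beta+\frac{k(2k+1)}2\log(2\pi e\tau^2).
\end{aligned} \tag{10}$$

The sum of the last two terms is at least $-Ck^2\log n$.

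For fixed $(X,Z)$, compare the law of $(\Sigma,V)$ with the law it would have if $R$ were drawn from $\mu$. By data processing, the expected relative entropy is at most $K'$. By the chain rule, the same bound holds for the conditional laws of $V$ given $\Sigma$. Proposition 2.1(ii) therefore gives

$$h(V\mid X,Z,\Sigma)\ge\log v_k+\frac\ell2\,\mathbb E\log\det(I-\Sigma^2)-K'.$$

By (6) and Proposition 2.1(i),

$$-p\,\mathbb E\log\det(I-\Sigma^2)\le K'+Ck^2\log n.$$

Since $\ell/2=2p+1/2\le3p$, we obtain

$$h(V\mid X,Z,\Sigma)\ge\log v_k-4K'-Ck^2\log n. \tag{11}$$

Finally, $h(X)\le-\mathbb E\log f(X)$ for every probability density $f$. Take for $f$ the normalized integrand of Proposition 2.1(iii). As $\mathbb E\|X\|_F^2=kn$, this yields

$$h(X)\le\log v_k+\frac\ell2\,\mathbb E\log\det X^TX+Ck^2\log n. \tag{12}$$

In particular, the expectation in (12) is finite. Together, (10)–(12) give

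$$h(Y\mid X,Z)\ge h(X)-4K'-Ck^2\log n.$$

Inserting (8) and (9) and dividing by $k$ proves (7). ∎

## 5. Chains of reflections.

Consider two parties with inputs $a_1,a_2$ and common information $\sigma$, and write $a=(a_1,a_2)$. The input $a_i$ determines a reflection $R_i$ of $\mathbb R^n$, where $n\ge8$ is even. Let $\pi_i$ be a law for $a_i$ under which $R_i$ has law $\mu$. We assume that the actual distribution satisfies

$$D(a\mid\sigma\,\|\,\pi_1\otimes\pi_2)\le S. \tag{13}$$

Let $z_0$ have law $\gamma$, and let $z_0$, a seed $\zeta$, and $(a,\sigma)$ be independent. Define

$$z_t:=R_{[t]}z_{t-1},\qquad t\ge1. \tag{14}$$

A *protocol* is a sequence of discrete messages $M_1,M_2,\dots$, each of Shannon entropy at most $W$, where $W\ge n\log n$. The message $M_t$ is a function of $a_{[t]},\sigma,\zeta,z_0$, and the earlier messages. Messages may be empty.

THEOREM 5.1. *Let $L\ge1$, and let $u$ be a vector of norm at most one that is a function of $a_{[L+1]},\sigma,\zeta,z_0,M_1,\dots,M_{L-1}$. Then*

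$$\mathbb E\,(u^Tz_L)^2\le CL\Lambda,\qquad\Lambda:=((S+n)W\log n)^{1/3}.$$

*Proof.* Since $\mathbb E\|z_L\|^2=n$, we may assume that $L\Lambda\le n/8$. We may also take $M_L$ to be empty. Introduce the noisy chain

$$x_0=z_0,\qquad x_t=\beta R_{[t]}x_{t-1}+\tau\xi_t,$$

with independent $\xi_t$ of law $\gamma$. Given $a$, every $x_t$ has law $\gamma$, and

$$\mathbb E\|x_L-z_L\|^2=2n(1-\beta^L)\le2L/n\le1. \tag{15}$$

Run the experiment $J:=\lceil(S+n)/(L\Lambda)\rceil$ times, with the same $(a,\sigma)$ and with fresh $\zeta$, $z_0$, and noise. Keep a record that starts with $\sigma$. Each run appends to it, in this order,

$$\zeta,\ x_0,\ (x_1,M_1),\ \dots,\ (x_L,M_L).$$

Within a run, let $Z_t$ be the entire record just before $x_t$ is appended.

We first bound the information in the record. Appending $\zeta$ and $x_0$ reveals nothing about $a$. For $t\ge1$,

$$I(a;x_t,M_t\mid Z_t)\le h(\gamma)-h(\tau\xi_t)+W=n\log n+W\le2W.$$

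We have $J\le2(S+n)/(L\Lambda)$ and $\Lambda\le W$. By (4), (13), and data processing, it follows that in every run

$$D(R_i\mid Z_t\,\|\,\mu)\le S+2JLW\le\frac{5(S+n)W}\Lambda=\frac{5\Lambda^2}{\log n}=:K. \tag{16}$$

Next we choose a run in which the dependence between the inputs matters little. For $t\ge1$ put

$$\eta_t:=I(x_t,M_t;a_{[t+1]}\mid Z_t).$$

The pair $(x_t,M_t)$ is conditionally independent of $a_{[t+1]}$ given $(a_{[t]},Z_t)$. Expanding $I(a_{[t]},x_t,M_t;a_{[t+1]}\mid Z_t)$ in two ways gives

$$I(a_1;a_2\mid Z_t)=\eta_t+I(a_1;a_2\mid Z_t,x_t,M_t).$$

The mutual information of the inputs given the record starts at no more than $S$, by (5) and (13). It remains nonnegative, and appending $\zeta$ and $x_0$ does not change it. Hence some run has

$$\sum_{t=1}^L\eta_t\le S/J\le L\Lambda. \tag{17}$$

Fix this run. Its index is not random, so its variables have the same joint law as in the theorem.

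Put $\delta_t=h(\gamma)-h(x_t\mid Z_t)$. Then $\delta_0=0$. Let $M_0$ be empty and $\eta_0=0$. For $0\le t<L$, the vector $x_{t+1}$ is a function of $a_{[t+1]}$, $x_t$, and fresh noise. Thus

$$\begin{aligned}
h(x_{t+1}\mid Z_{t+1})&=h(x_{t+1}\mid x_t,Z_t)-I(x_{t+1};M_t\mid x_t,Z_t)\\
&\ge h(x_{t+1}\mid x_t,Z_t)-I(a_{[t+1]};M_t\mid x_t,Z_t).
\end{aligned}$$

Apply Lemma 4.1 with $R=R_{[t+1]}$, $x=x_t$, $Z=Z_t$, and $k=\lceil\Lambda/\log n\rceil\le n/4$. The Gaussian term in $x_t$ ensures that $h(x_t\mid R,Z_t)>-\infty$. By (16), the last two terms of (7) are at most $C\Lambda$ in absolute value. Moreover,

$$I(x_t;R_{[t+1]}\mid Z_t)+I(a_{[t+1]};M_t\mid x_t,Z_t)\le\eta_t.$$

We conclude that

$$\delta_{t+1}\le\delta_t+5\eta_t+C\Lambda.$$

Summing and using (4) and (17), we find

$$D(x_L\mid a_{[L+1]},Z_L\,\|\,\gamma)\le\delta_L+\eta_L\le CL\Lambda.$$

The vector $u$ is a function of $(a_{[L+1]},Z_L)$, and $\int e^{(u^Tx)^2/4}\,\gamma(dx)\le\sqrt2$. Hence (6) gives $\mathbb E(u^Tx_L)^2\le CL\Lambda$. The theorem follows from (15). ∎

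## 6. Fraction of the optimal decrease.

In this section $H$ has independent $\mathcal N(0,1/N)$ entries. Put

$$\varphi(t):=\frac1N\operatorname{tr}(HH^T+t^{-2}I)^{-1}=\frac1N\operatorname{tr}(H^TH+t^{-2}I)^{-1}.$$

We need some standard estimates, whose proofs are included for completeness.

LEMMA 6.1. *Let $1\le L\le\kappa\le N^{1/6}$ and $c_0=10^{-4}$. With probability at least $1-7e^{-N}$ the following hold:*

(i) $\|H\|\le4$.

(ii) *Every matrix formed by $N/2$ columns of $H$, or of $H^T$, has smallest singular value at least $c_0$.*

(iii) *$|\varphi(t)-t|\le3$ for $t=L$ and $t=\kappa$.*

*Proof.* Statement (i) fails with probability at most $e^{-2N}$ [7].

For (ii), take a $c_0$-net of the unit sphere of each coordinate subspace of dimension $N/2$. This requires at most $2^N(3/c_0)^{N/2}$ points in all. If (i) holds and (ii) fails for $H$, then $\|Hv\|\le5c_0$ at one of these points. For a fixed unit vector $v$ this has probability at most $(9c_0)^N$. The union bound gives $(18\sqrt{3c_0})^N\le e^{-N}$. The same argument applies to $H^T$.

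For (iii), the function $s\mapsto(s^2+t^{-2})^{-1}$ is $t^3$-Lipschitz. Hence $\varphi(t)$ is Lipschitz in the entries of $\sqrt NH$, with constant $t^3/N\le N^{-1/2}$. By the Gaussian Poincaré and concentration inequalities, its variance is at most one, and it differs from its mean $\bar\varphi$ by more than $2$ with probability at most $2e^{-2N}$.

Let $G=(HH^T+t^{-2}I)^{-1}$, so that $\operatorname{tr}H^TGH=N-t^{-2}\operatorname{tr}G$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}H^TGH=\frac1N\,\mathbb E\left[t^{-2}(\operatorname{tr}G)^2-\operatorname{tr}H^TG^2H\right].$$

Since $0\le\operatorname{tr}H^TG^2H\le\operatorname{tr}G$, this means

$$t^2=\bar\varphi+\bar\varphi^2+\operatorname{Var}\varphi(t)-\epsilon,\qquad0\le\epsilon\le t^2\bar\varphi/N\le\bar\varphi.$$

Thus $\bar\varphi^2\le t^2\le(\bar\varphi+1)^2$, and (iii) follows. ∎

We can now state the first main result.

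THEOREM 6.2. *There is an absolute constant $C_1$ with the following property. Consider any sweep method, by columns or by rows, with parameters $S,W,P$. Let $1\le\kappa\le\chi$ and $\rho=\kappa^{-2}$. With probability at least $1-8e^{-N}$ over the Gaussian matrix $H$, there is a vector $g\ne0$ for which the output satisfies*

$$\mathbb E_\zeta\max\{0,-m(d)\}\le C_1\frac{P+1}\kappa\,|m(d^*)|. \tag{18}$$

*Proof.* Put $\theta=C_1(P+1)/\kappa$ and $L=2P+4$. The claim is trivial if $\theta\ge1$. By taking $C_1$ large, we may therefore assume that $L\le\kappa$ and that $\kappa$ exceeds any given absolute constant. Note that $\kappa\le\chi\le N^{1/6}$.

Below we specify a random vector $g$. Let $U(H)$ and $U^*(H)$ be the expectations of $\max\{0,-m(d)\}$ and $|m(d^*)|$ over $g$ and $\zeta$. Let $\mathcal F$ be the event that the conclusions of Lemma 6.1 hold and $U(H)>\theta U^*(H)$. Our $g$ is nonzero with positive probability, so $U(H)\le\theta U^*(H)$ implies (18) for some $g\ne0$. It thus suffices to prove that $\Pr\mathcal F<e^{-N}$.

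Suppose otherwise, and condition $H$ on $\mathcal F$. Take $a_i=H_i$, and let $\pi_i$ be the original Gaussian law of an $N\times N/2$ block. Put $R_i=I-2\Pi_i$, where $\Pi_i$ projects onto the range of $H_i$.

Given $\sigma=s$, the partition is fixed, and the density of $(H_1,H_2)$ with respect to $\pi_1\otimes\pi_2$ is at most $1/\Pr(\mathcal F,\sigma=s)$. Averaging the logarithm of this bound shows that (13) holds with $S+N$ in place of $S$. Define $z_t$ by (14) with $n=N$. For protocols whose messages have entropy at most $CW$, Theorem 5.1 gives

$$\mathbb E(u^Tz_L)^2\le CLN/\chi^2\le CLN/\kappa^2. \tag{19}$$

Since $L$ is even, $u$ may depend on $H_1$.

We use two elementary estimates. First, if $g=H^Tw+e$, then completing squares gives, for $d\ne0$,

$$-2m(d)\le\|w\|^2+\kappa^2(e^Td)^2/\|d\|^2. \tag{20}$$

Second, suppose that $w=Az_0$, where the matrix $A$ depends only on $H$ and satisfies

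$$\|A\|\le CL,\qquad\|H^TA\|\le C. \tag{21}$$

Then $\|(HH^T+L^{-2}I)^{1/2}A\|\le C$, so $AA^T\preceq C(HH^T+L^{-2}I)^{-1}$. By Lemma 6.1(iii),

$$\mathbb E\|w\|^2\le CNL. \tag{22}$$

*Sweeps by rows.* Here $H^T=(H_1,H_2)$ up to a permutation of columns. Take $g=z_0$. The vector $z_{t-1}-z_t=2\Pi_{[t]}z_{t-1}$ lies in the range of $H_{[t]}$. With $H_i^+$ denoting the pseudoinverse, put

$$w_i=H_i^+\sum_{1\le t\le L,\ [t]=i}(z_{t-1}-z_t),\qquad w=(w_1,w_2).$$

Then $H^Tw=z_0-z_L$, and (21) holds by Lemma 6.1(ii). We use (20) with $e=z_L$, and (19) with $u$ the direction of $d$. Together with (22), they give $\mathbb EU(H)\le CNL$. On the other hand,

$$U^*(H)=N\varphi(\kappa)/2\ge cN\kappa.$$

*Sweeps by columns.* Here $H=(H_1,H_2)$ up to a permutation of columns. Let $g^\circ$ be $(0,H_2^Tz_0)$ or $(H_1^Tz_0,0)$, each with probability $1/2$. Obtain $g$ by rounding the entries of $g^\circ$ toward zero to multiples of $1/N$. Then $\|g-g^\circ\|\le N^{-1/2}$. The entries of $Ng$ are integers with second moments at most $16N^2$, so $g$ has entropy at most $CN\log N\le CW$.

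Consider the first choice of $g^\circ$. Party 2 sends $g$ as the second message of a protocol, after which the parties run the sweep method. Put $w=z_0+\dots+z_L$. Since $H_{[t]}^T(z_{t-1}+z_t)=0$, we have

$$H^Tw=(H_1^Tz_L,\ H_2^Tz_0).$$

Thus (21) holds. Write $d=(d_1,d_2)$, and let $u$ be the direction of $H_1d_1$. The vector $e=g-H^Tw$ satisfies

$$|e^Td|\le\left(N^{-1/2}+4|u^Tz_L|\right)\|d\|.$$

By (19), (20), and (22), the expectation of $\max\{0,-m(d)\}$ is at most $CNL$.

For the second choice of $g^\circ$, exchange the names of the parties. One more empty message is then needed, and the protocol has $2P+3=L-1$ messages. The same estimate follows, so again $\mathbb EU(H)\le CNL$.

Given $H$, the covariance matrix of $g^\circ$ is at least $(c_0^2/2)I$. With $B=H^TH+\rho I$, we have

$$g^TB^{-1}g\ge\tfrac12(g^\circ)^TB^{-1}g^\circ-\kappa^2/N.$$

Hence $2U^*(H)\ge c_0^2N\varphi(\kappa)/4-1\ge cN\kappa$.

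In both cases the definition of $\mathcal F$ gives

$$c\theta N\kappa\le\theta\,\mathbb EU^*(H)<\mathbb EU(H)\le CNL,$$

where $c$ and $C$ do not depend on $C_1$. This is a contradiction when $C_1$ is large. ∎

Suppose that a method attains half of the optimal decrease with probability at least $1/2$ for every $g$. Unless $H$ is exceptional, Theorem 6.2 forces $P+1\ge\kappa/(4C_1)$. When $\|H\|\le4$, the condition number of $H^TH+\rho I$ is at most $16\kappa^2+1$. The lower bound therefore matches the classical bound for the unpreconditioned CG method.

## 7. Rate of convergence.

For a prescribed order we also obtain the dependence on the accuracy. Let $\kappa>1$ and $r=(\kappa-1)/(\kappa+1)$. Denote by $\mathcal M_\kappa$ the set of $N\times N$ matrices with

$$\|H\|\le1+r,\qquad v^THv\ge(1-r)\|v\|^2\quad\text{for all }v.$$

These matrices are strongly monotone and have condition number at most $\kappa$.

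We treat both the subproblem and the whole system. For the latter, take $F(x)=Hx-b$ with no constraints in (1), so that $\Psi(x)=\frac12\|Hx-b\|^2$. The method now receives $b$ in place of $g$ and outputs $x$. Its sweeps include those of all outer and inner iterations. The construction is a block version of the chain used in [2, 13].

THEOREM 7.1. *There is an absolute constant $c_1>0$ such that the following hold for every sweep method with prescribed order, by columns or by rows, provided that $P+\kappa\le c_1\chi$.*

(a) *For problem (2) with $\rho=0$, there are $H\in\mathcal M_\kappa$ and $g\ne0$ such that*

$$\mathbb E_\zeta\,[m(d)-m(d^*)]\ge\tfrac12r^{4P+2}\,|m(d^*)|.$$

(b) *For the system $Hx=b$, there are $H\in\mathcal M_\kappa$ and $b\ne0$ such that*

$$\mathbb E_\zeta\,\Psi(x)\ge\tfrac12(1-r^2)\,r^{4P+2}\,\Psi(0).$$

*Proof.* Put $L=2P+1$. Let $T$ be the smallest even integer with $T\ge L+\kappa$, and let $n$ be the largest even integer with $n\le N/T$. For small $c_1$ we have $T\le4c_1\chi$ and $n\ge\max\{8,N/(2T)\}$.

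Let $a_i=R_i$, $i=1,2$, be independent reflections of $\mathbb R^n$ with law $\mu$. Any $S$-bit function $\sigma$ of them satisfies (13). For $t\le T$, the bound of Theorem 5.1 becomes

$$\mathbb E(u^Tz_t)^2\le CTN/\chi^2\le n/4, \tag{23}$$

again for small $c_1$.

On vectors with blocks $d_0,\dots,d_{T-1}\in\mathbb R^n$, define

$$(Ad)_t=d_t-rR_{[t+1]}d_{t+1},\qquad d_T:=0.$$

Extend $A$ by the identity on the remaining $N-Tn$ coordinates. Since $\|A-I\|\le r$, both $A$ and $A^T$ belong to $\mathcal M_\kappa$.

The block columns of one parity involve only $R_1$, and those of the other parity involve only $R_2$. The same is true of the block rows. In each case below, number the coordinates so that the blocks of the first kind, with half of the extra coordinates, come first. This numbering is independent of $R_1,R_2$ and preserves $\mathcal M_\kappa$. The strings $M_1,\dots,M_{2P}$ of the method then form a protocol.

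(a) Take $H=A$ and $g=-(z_0,0,\dots,0)$. The vector $y=-H^{-T}g$ has blocks $y_t=r^tz_t$, and

$$m(d)-m(d^*)=\tfrac12\|Hd-y\|^2,\qquad|m(d^*)|=\tfrac12\|y\|^2.$$

For $L\le t<T$, let $u_t$ be the direction of $(Hd)_t$. It is a function of $R_{[t+1]}$ and the output, so (23) applies. Consequently,

$$\mathbb E\|(Hd)_t-y_t\|^2\ge r^{2t}\,\mathbb E\left[\|z_t\|^2-(u_t^Tz_t)^2\right]\ge\tfrac34nr^{2t}.$$

We have $r^{2(T-L)}\le r^{2\kappa}\le e^{-4}$ and $\mathbb E\|y\|^2\le n/(1-r^2)$. Summation gives

$$\mathbb E\|Hd-y\|^2\ge\tfrac34(1-e^{-4})\,r^{2L}\,\mathbb E\|y\|^2>\tfrac12r^{2L}\,\mathbb E\|y\|^2.$$

Hence some value of $(R_1,R_2,z_0)$ with $z_0\ne0$ satisfies (a).

(b) Take $H=A^T$ and $b=(z_0,0,\dots,0)$, and put $e=Hx-b$. Then $x_0=z_0+e_0$ and $x_t=rR_{[t]}x_{t-1}+e_t$. By the Cauchy–Schwarz inequality,

$$\|x_L-r^Lz_L\|\le\sum_{t=0}^Lr^{L-t}\|e_t\|\le\frac{\|e\|}{\sqrt{1-r^2}}.$$

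Applying (23) to the direction of $x_L$ gives $\mathbb E\|x_L-r^Lz_L\|^2\ge\frac34nr^{2L}$. Since $\mathbb E\|b\|^2=n$, statement (b) follows by averaging. ∎

*Remarks.* First, by (a), a relative root mean square error $\varepsilon$ in the energy norm requires

$$2P+1\ge\frac{\log(1/(\sqrt2\,\varepsilon))}{\log(1/r)}\qquad\text{or}\qquad P>c_1\chi-\kappa.$$

For large $\kappa$ and small $\varepsilon$, the first alternative means about $\frac14\kappa\log(1/\varepsilon)$ sweeps.

Second, apart from rounding, the factor $r^2$ per sweep is attained within Algorithm 3.1 by columns. The two-block Jacobi iteration for $H^TH$ has spectral radius at most $(\kappa^2-1)/(\kappa^2+1)$. By Young's theory [23], block overrelaxation with the corresponding parameter has asymptotic factor $r^2$.

Third, take $S=0$, $W=N^{2-\delta}$ with $0<\delta<1$, and sweeps by rows. Part (a) then gives the lower bound of order $\kappa\log(1/\varepsilon)$ on the rounds needed by two machines to minimize a sum of convex quadratics, whenever this quantity is at most a small multiple of $(N^\delta/\log N)^{1/6}$. In this range, a limit on message length replaces the span assumption of [2].

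## 8. Conclusions.

We have shown that, when $\kappa$ is at most a small multiple of $\chi$, no preconditioner that is stored in $S$ bits and applied by sweeps in a fixed order with $W$ bits of working storage improves the worst-case order of the CG method. This covers the SSOR preconditioner of [16] with any relaxation parameter and any precomputed ordering. Almost every Gaussian matrix is a hard instance.

The results have three limitations. We do not expect the exponent $1/6$ in (3) to be sharp. Methods that repartition the columns in every sweep, or choose the partition after seeing $g$, are not covered. Finally, the hard matrices have many more nonzero entries than the method can store, so the theorems leave room for preconditioners that exploit sparsity or other structure.
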